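# A TRUNCATED MOMENT INEQUALITY: THE GAUSSIAN LIMIT OF THE STOCHASTIC EM ALGORITHM IN THE CONTRACTING CASE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the theorem of Celeux and Diebolt on the asymptotic normality of the stationary distribution of the SEM algorithm. We work under their assumptions: the EM operator contracts towards the maximum likelihood estimate at a rate $R_N$, which may tend to 1 with the sample size $N$, and the normalized noise is centred, of bounded variance and asymptotically Gaussian. Their statement leaves some technical assumptions unspecified. We use three explicit ones: local smoothness uniform in $N$, the condition $N(1-R_N)\to\infty$, and a condition on the restarts. Neither of the last two can be omitted. One inequality for a truncated second moment gives tightness and controls the restarts, and a recursion for characteristic functions identifies the limit. The assumptions are verified for a mixture of two known densities with a slowly vanishing threshold.

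Keywords: STOCHASTIC EM; STATIONARY DISTRIBUTION; ASYMPTOTIC NORMALITY; MIXING PROPORTION

## RESUME

Nous donnons une preuve courte du théorème de Celeux et Diebolt sur la normalité asymptotique de la loi stationnaire de SEM. Nous conservons leurs hypothèses de contraction et de bruit, et explicitons trois hypothèses techniques : régularité locale uniforme, $N(1-R_N)\to\infty$, et une condition sur les réinitialisations. La preuve repose sur une inégalité de moment tronqué et sur une récurrence entre fonctions caractéristiques.

Mots-clés : EM STOCHASTIQUE; LOI STATIONNAIRE; NORMALITE ASYMPTOTIQUE; PROPORTION DE MELANGE

## 1. Introduction

The SEM algorithm alternately simulates the missing data and maximizes the likelihood of the completed sample. Its iterates form a Markov chain, which is restarted whenever it leaves a prescribed domain. The main result of Celeux, Diebolt (1988) (CD88), their Theorem 1, states that the stationary distribution of this chain is asymptotically Gaussian, on the scale $N^{-1/2}$, around the maximum likelihood (ML) estimate.

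Linearizing the iteration suggests the limit. The difficulty is to show that the stationary distribution does live on the scale $N^{-1/2}$. Even without restarts, the usual second moment estimate only gives the scale $\{N(1-R_N)\}^{-1/2}$, and the contraction rate $R_N$ may tend to 1. Moreover, a restart can send the chain far from the ML estimate.

The purpose of this article is to show that both difficulties disappear when the squared distance to the ML estimate is truncated. A single inequality, read at two truncation levels, gives all the estimates that are needed.

Section 2 describes the chain and the assumptions. Earlier work is reviewed in Subsection 3.1. The theorem is stated in Subsection 3.2, and its whole proof is Subsection 3.3. In Section 4, we deduce the second theorem of CD88, on two-component mixtures. Section 5 contains two counterexamples which explain the technical assumptions.

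## 2. Presentation of the SEM chain

### 2.1. *The iteration*

The observations are held fixed, so that $P$ and $E$ refer to the random drawings of the algorithm. The parameter lies in $\mathbb R^d$, with Euclidean norm $|\cdot|$ and operator norm $\|\cdot\|$. Let $T_N$ be the EM operator, $G_N$ the domain of the chain, and $\phi_N\in G_N$ the ML estimate.

From the state $\theta\in G_N$, the algorithm computes

$$Y=T_N(\theta)+N^{-1/2}\xi_N(\theta),\qquad \xi_N(\theta)=S_N(\theta)\,\eta_N(\theta),\tag{2.1.1}$$

where $S_N(\theta)$ is a matrix and the random vector $\eta_N(\theta)$ is drawn afresh at each iteration. If $Y\in G_N$, the next state is $Y$. Otherwise a *restart* occurs: the next state is drawn independently from a given distribution $\Gamma_N$ on $G_N$.

### 2.2. *Notation and assumptions*

We keep the numbering of CD88. All conditions are only required for large $N$.

*Assumptions on the EM operator:*

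(A1) $|T_N(\theta)-\phi_N|\le R_N|\theta-\phi_N|$ on $G_N$, where $0\le R_N<1$.

(A2) $\phi_N$ is the only fixed point of $T_N$ in $G_N$. (This follows from (A1).)

(A3) $DT_N(\phi_N)\to r$, where $\|r\|<1$.

*Assumptions on the noise:*

(A4) $\|S_N(\theta)\|$ is bounded in $N$ and $\theta$.

(A5) $S_N(\phi_N)\to S$.

(A6) $E\eta_N(\theta)=0$, and $E|\eta_N(\theta)|^2$ is bounded in $N$ and $\theta$. (CD88 normalize this moment to 1.)

(A7) $\eta_N(\theta)$ converges in distribution to $\mathcal N(0,I)$, uniformly in $\theta$.

*Technical assumptions:*

CD88 also require sufficient smoothness and "additional mild technical assumptions", one of which concerns $\Gamma_N$, but do not list them. We use the following three.

(B1) For some fixed $b>0$, $G_N$ contains the closed ball with centre $\phi_N$ and radius $b$, and $T_N$ is $C^1$ on this ball. Moreover, $DT_N$ and $S_N$ are equicontinuous at $\phi_N$:

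$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_{|\theta-\phi_N|\le\delta}\big\{\|DT_N(\theta)-DT_N(\phi_N)\|+\|S_N(\theta)-S_N(\phi_N)\|\big\}=0 .$$

(B2) $N(1-R_N)\to\infty$.

Let $e_N$ be the supremum over $\theta\in G_N$ of the probability of a restart from $\theta$, and put

$$m_N=\int|\theta-\phi_N|^2\,\Gamma_N(d\theta),\qquad \gamma_N=\int\big(b^2-|\theta-\phi_N|^2\big)_+\,\Gamma_N(d\theta).$$

(B3) $m_N$ is finite and $m_N\min\{e_N,\,1/(N\gamma_N)\}=o(1-R_N)$, where $1/0=\infty$.

If (B2) holds and $m_N$ is bounded, either of the following is enough for (B3):

- $\gamma_N$ is bounded away from 0. For instance, $\Gamma_N$ may be a fixed distribution conditioned on $G_N$, if that distribution has finite variance and its support contains $\lim\phi_N$. Nothing is then required of the exit probabilities.
- $e_N=o(1-R_N)$. Nothing more is then required of $\Gamma_N$. This includes the case $G_N=\mathbb R^d$, where there are no restarts.

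The noise will enter the proof only through the following consequence of (A4)-(A7), (B1) and Slutsky's lemma. For some constant $K$,

$$E\xi_N(\theta)=0,\qquad E|\xi_N(\theta)|^2\le K,\qquad \xi_N(\theta_N)\Rightarrow\mathcal N(0,SS^T)\ \text{ whenever }\theta_N-\phi_N\to0.\tag{2.2.1}$$

## 3. Convergence properties of the stationary distribution

### 3.1. *Earlier results*

For the proof of their theorem, CD88 refer to the report Celeux, Diebolt (1986). We have not had access to that report, so we do not claim that (B1)-(B3) coincide with its technical assumptions. The case of a single mixing proportion is studied in Diebolt, Celeux (1993).

The closest general treatment is Nielsen (2000), on which recent work such as Kim (2026) still relies. There, the rescaled transition probabilities are shown to converge to those of a Gaussian autoregression. Convergence of the stationary distributions follows provided that they are tight, which has to be established separately. For Gaussian perturbations of a fixed circle map, Mayberry (2009) obtains a similar limit through spectral expansions.

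The two devices used below are known. Bounding a stationary moment through the one-step drift of a test function, truncated if necessary, is the Foster-Lyapunov method (see Meyn, Tweedie (1993), Chapter 14, and Glynn, Zeevi (2008)). Chen, Mou, Maguluri (2021) combine a second moment bound with characteristic functions to study stochastic approximation with a small constant step.

Our contribution is the use of a truncation level at which every exit from $G_N$ has already reached the maximum of the test function. A restart then cannot increase this function, and the rate $R_N$ drops out of the estimate near $\phi_N$. Tightness is thus proved in a few lines. The proof uses no coupling, no exit times, no extraction of limit laws, and no moment beyond the second.

### 3.2. *The limit theorem*

**Theorem 1**

*Suppose that (A1)-(A7) and (B1)-(B3) hold. Let the distribution of $X_N$ be any stationary distribution of the SEM chain. Then*

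$$N^{1/2}(X_N-\phi_N)\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=\sum_{k\ge0}r^kSS^T(r^T)^k .$$

The matrices $S$ and $\Sigma$ may be singular. In the statistical setting, $r$ and $S$ are almost sure limits of symmetric functions of an i.i.d. sample. By the Hewitt-Savage law they are constants determined by the sampling distribution, so that $\Sigma$ is a function of the exact parameter.

### 3.3. *Proof of Theorem 1*

Move the origin to $\phi_N$ and write $X=X_N$. Let $Y$ be obtained from $X$ by (2.1.1), and let $X'$ be the next state. Then $X'$ has the same distribution as $X$, and $X'=Y$ except on an event of probability $q_N=P(Y\notin G_N)\le e_N$.

*The inequality.* For $L\ge b$, put $V_L(x)=\min(|x|^2,L^2)$. Since the noise is centred,

$$E\{V_L(Y)\mid X\}\le\min\{|T_N(X)|^2+K/N,\ L^2\}\le V_L(T_N(X))+K/N.\tag{3.3.1}$$

A restart replaces the value $V_L(Y)$, which is then at least $b^2$, by a value with mean $\int V_L\,d\Gamma_N$. Since $EV_L(X')=EV_L(X)<\infty$, we obtain

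$$E\{V_L(X)-V_L(T_N(X))\}\le \frac KN+q_N\int(V_L-b^2)\,d\Gamma_N.\tag{3.3.2}$$

By (A1), the variable inside the expectation is nonnegative.

*Tightness.* Fix $\rho$ with $\|r\|<\rho<1$. By (A3) and (B1), there is a fixed $\delta\in(0,b]$ such that $|T_N(x)|\le\rho|x|$ for $|x|\le\delta$ and large $N$. Taking $L=b$ in (3.3.2) gives

$$(1-\rho^2)\,E\{|X|^2\mathbf 1_{|X|\le\delta}\}+q_N\gamma_N\le K/N.\tag{3.3.3}$$

Letting $L\to\infty$ in (3.3.2) gives, by Fatou's lemma and (A1),

$$(1-R_N^2)\,E|X|^2\le K/N+q_Nm_N.\tag{3.3.4}$$

By (3.3.3), $q_N\le\min\{e_N,K/(N\gamma_N)\}$. Hence the right side of (3.3.4) is $o(1-R_N)$ by (B2) and (B3), and $X\to0$ in probability.

It follows from (3.3.1) that $b^2q_N\le EV_b(Y)\le EV_b(X)+K/N\to0$. Moreover, put $U_N=N^{1/2}X$ and $C=K/(1-\rho^2)$. Since $P(|X|>\delta)\to0$, (3.3.3) and Markov's inequality give

$$\limsup_N P(|U_N|>M)\le C/M^2\quad\text{for every }M>0.\tag{3.3.5}$$

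*The limit.* Put $\chi_N(t)=Ee^{it\cdot U_N}$ and $h(t)=\exp(-|S^Tt|^2/2)$. By stationarity, $\chi_N(t)$ differs from $E\exp(it\cdot N^{1/2}Y)$ by at most $2q_N\to0$. Given $U_N=u$, the conditional expectation of $\exp(it\cdot N^{1/2}Y)$ is

$$\exp\{it\cdot N^{1/2}T_N(N^{-1/2}u)\}\ E\exp\{it\cdot\xi_N(N^{-1/2}u)\}.$$

This has modulus at most 1. By (A3), (B1) and (2.2.1), it converges to $e^{it\cdot ru}h(t)$ uniformly for bounded $u$. In view of (3.3.5), for each $t$,

$$\chi_N(t)=h(t)\,\chi_N(r^Tt)+o(1).$$

Since $\Sigma=SS^T+r\Sigma r^T$, the function $g(t)=\exp(-t^T\Sigma t/2)$ satisfies $g(t)=h(t)g(r^Tt)$. Therefore $\Delta(t)=\limsup_N|\chi_N(t)-g(t)|$ satisfies $\Delta(t)\le\Delta(r^Tt)$. With $t_k=(r^T)^kt$, iteration and (3.3.5) yield

$$\Delta(t)\le\Delta(t_k)\le M|t_k|+2C/M^2+|1-g(t_k)|.$$

Let $k\to\infty$, so that $t_k\to0$, and then let $M\to\infty$. We get $\Delta(t)=0$, and Lévy's continuity theorem completes the proof. ∎

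Remarks:

(i) Assumptions (B2) and (B3) served only to prove that $X_N-\phi_N\to0$ in probability. Thus, under (A1)-(A7) and (B1), this consistency property is necessary and sufficient for the conclusion of Theorem 1.

(ii) Neither the ergodicity of the chain nor the monotonicity of the family $(G_N)$ has been used.

(iii) In (A3), it is enough that $r$ has spectral radius less than 1. Choose a Euclidean norm $|\cdot|_*$ for which $r$ is a strict contraction, and a small fixed $\delta$ such that the ball $|x|_*\le\delta$ lies in $G_N$ and $|T_N(x)|_*\le\rho|x|_*$ on it, with $\rho<1$. Neither $T_N$ nor a restart can increase $\min(|x|_*^2,\delta^2)$. The argument for (3.3.2), applied to this function, gives $E\{|X|_*^2\mathbf 1_{|X|_*\le\delta}\}=O(1/N)$. The bounds $q_N\gamma_N\le K/N$ and (3.3.4) do not involve $r$, so (3.3.5) holds with another constant. The last step is unchanged.

## 4. A mixture of two known densities

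Let $f_1$ and $f_2$ be the densities of two distinct distributions with respect to a measure $\mu$, and put $f_\theta=\theta f_1+(1-\theta)f_2$ for $0<\theta<1$. The observations $x_1,x_2,\ldots$ are i.i.d. with density $f_p$, where $0<p<1$. Put

$$t_i(\theta)=\frac{\theta f_1(x_i)}{f_\theta(x_i)},\qquad T_N(\theta)=\frac1N\sum_{i=1}^Nt_i(\theta),\qquad r=\int_{f_p>0}\frac{f_1f_2}{f_p}\,d\mu .$$

The number $r$ is denoted $T'(p)$ in CD88. Here $Y$ is the average of $N$ independent Bernoulli variables with parameters $t_i(\theta)$, and $G_N=[c(N),1-c(N)]$. The following is Theorem 2 of CD88, with an explicit condition on the threshold.

**Theorem 2**

*Suppose that $c(N)\to0$ and $Nc(N)/\log N\to\infty$. For almost every sequence of observations:*

*(i) For large $N$, $T_N$ has a unique fixed point $p_N$ in $G_N$. It is the unique maximizer of the likelihood, and $p_N\to p$.*

*(ii) For any restart distributions $\Gamma_N$ on $G_N$ and any stationary $X_N$,*

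$$N^{1/2}(X_N-p_N)\Rightarrow\mathcal N\Big(0,\ \frac{p(1-p)\,r}{1-r^2}\Big).$$

Proof:

(i) Let $\ell_N(\theta)=N^{-1}\sum\log f_\theta(x_i)$. Direct calculation gives

$$T_N(\theta)-\theta=\theta(1-\theta)\ell_N'(\theta),\qquad -\ell_N''(\theta)\ge\frac1N\sum_{i=1}^N\Big(\frac{f_1-f_2}{f_1+f_2}\Big)^2(x_i).\tag{4.1}$$

By the strong law of large numbers, $\ell_N'(p)\to0$, and there is $\kappa\in(0,1)$ such that $\ell_N''\le-\kappa$ on $(0,1)$ for large $N$. Hence $\ell_N'$ has a unique zero $p_N$, and $|p_N-p|\le|\ell_N'(p)|/\kappa\to0$. This proves (i).

(ii) We check (A1), (A3), the part of (B1) concerning $G_N$ and $T_N$, (B2), (B3) and (2.2.1). These are all that Subsection 3.3 uses. Write $c=c(N)$.

*Smoothness.* For large $N$, $G_N$ contains an interval of fixed radius around $p_N$. We have $t_i'=t_i(1-t_i)/\{\theta(1-\theta)\}$. Thus $T_N$ is nondecreasing, and $T_N''$ is bounded near $p$ uniformly in $N$. By the strong law, $T_N'(\theta_N)\to r$ whenever $\theta_N\to p$. Under the sampling distribution, $t_1(p)$ has mean $p$ and some variance $v>0$, so that $0\le r=1-v/\{p(1-p)\}<1$. This gives (A3) and the required part of (B1).

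*Noise.* The variable $\xi_N(\theta)$ is a sum of independent centred terms bounded by $N^{-1/2}$. Its variance is $\theta(1-\theta)T_N'(\theta)\le1/4$. Lindeberg's theorem, or Chebyshev's inequality if $r=0$, gives (2.2.1) with $S^2=p(1-p)r$.

*Contraction.* By monotonicity and (4.1), $T_N(\theta)$ lies between $\theta$ and $p_N$, and

$$|T_N(\theta)-\theta|\ge\kappa\,\theta(1-\theta)\,|\theta-p_N|.\tag{4.2}$$

Hence (A1) holds with $R_N=1-\kappa c(1-c)$, and (B2) follows.

*Restarts.* Apply (4.2) at $c$ and $1-c$, and use monotonicity. There is a fixed $\varepsilon\in(0,1)$ such that, for large $N$, both $T_N(\theta)$ and $1-T_N(\theta)$ are at least $c/(1-\varepsilon)$ throughout $G_N$. Chernoff's bound states that a sum $B$ of independent Bernoulli variables satisfies

$$P\{B\le(1-\varepsilon)EB\}\le\exp(-\varepsilon^2EB/2).$$

Applied to $NY$ and $N(1-Y)$, it gives $e_N\le2\exp(-\varepsilon^2Nc/2)=o(1/N)$. Since $m_N\le1$, (B3) holds.

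The limiting variance is therefore $S^2/(1-r^2)$. ∎

## 5. Illustrations

The following two chains of the form (2.1.1) show that (A1)-(A7) and smoothness alone do not imply the Gaussian limit. In both, $d=1$ and $\phi_N=0$. Let $w:\mathbb R\to[0,1]$ be smooth, with $w(\theta)=0$ for $|\theta|\le1/2$ and $w(\theta)=1$ for $|\theta|\ge1$. Put

$$T_N(\theta)=R_N\,w(\theta)\,\theta,\qquad S_N(\theta)=1-w(\theta).$$

Then (A1)-(A5) and (B1) hold, with $r=0$ and $S=1$, whenever $G_N\supset[-1,1]$.

### 5.1. *A contraction which is too weak*

Take $G_N=\mathbb R$ and $R_N=1-\varepsilon_N$, where $\varepsilon_N>0$ is any sequence with $N\varepsilon_N\to0$. Let $\eta_N$ take each of the values $\pm2N^{1/2}$ with probability $\varepsilon_N/2$. With the remaining probability, let it be centred Gaussian with variance $(1-4N\varepsilon_N)/(1-\varepsilon_N)$. Then $E\eta_N^2=1$, and every assumption except (B2) holds. For each large $N$, the chain started at 0 is Feller with bounded second moments, so a stationary distribution exists by the Krylov-Bogolyubov argument.

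Let $\alpha_N$ be the stationary mass of $[-1/2,1/2]$. From this interval, the chain jumps to $\{\pm2\}$ with probability $\varepsilon_N$. It then passes deterministically through the disjoint sets $\{\pm2R_N^k\}$, $0\le k\le1/(2\varepsilon_N)$, since $2R_N^k\ge2(1-k\varepsilon_N)\ge1$ for these $k$. Each of these sets has stationary mass at least $\varepsilon_N\alpha_N$. Hence $\alpha_N+\alpha_N/2\le1$, and $P(|X_N|>1/2)\ge1/3$.

Thus the conclusion of Theorem 1 can fail for every sequence of rates with $N(1-R_N)\to0$.

### 5.2. *A restart which traps the chain*

Take $R_N=1/2$, standard Gaussian $\eta_N$, and $G_N=[-1,1]\cup[3,5]$. Let $\Gamma_N$ be the point mass at 4. Every assumption except (B3) holds. From the state 4, the algorithm computes $Y=2\notin G_N$ and restarts at 4. The point mass at 4 is therefore stationary for every $N$, and the conclusion of Theorem 1 fails.

## REFERENCES

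Celeux, G. and Diebolt, J. (1986) Comportement asymptotique d'un algorithme d'apprentissage probabiliste pour la reconnaissance de mélange de densités. *Rapport de recherche INRIA* 563.

Celeux, G. and Diebolt, J. (1988) A random imputation principle: the stochastic EM algorithm. *Rapport de recherche INRIA* 901.

Chen, Z., Mou, S. and Maguluri, S.T. (2021) Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. arXiv:2111.06328.

Diebolt, J. and Celeux, G. (1993) Asymptotic properties of a stochastic EM algorithm for estimating mixing proportions. *Commun. Statist. Stochastic Models.* **9**, 599-613.

Glynn, P.W. and Zeevi, A. (2008) Bounding stationary expectations of Markov processes. In *Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz.* IMS Collections **4**, 195-214.

Kim, D.S. (2026) A stochastic EM algorithm with sampling-importance resampling for missing data in regression with nonlinear predictors. arXiv:2609.23747.

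Mayberry, J. (2009) Gaussian perturbations of circle maps: a spectral approach. *Ann. Appl. Probab.* **19**, 1143-1171.

Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability.* London: Springer.

Nielsen, S.F. (2000) The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli.* **6**, 457-489.
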